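# Finding Minimal Recursive Programs by Counting: Polynomial Time Inference of Bounded Deterministic Non-Copying Programs from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A union of $k$ tree pattern languages is the least Herbrand model of a logic program with $k$ unit clauses. This paper studies inference from positive data when the clauses may be recursive. A clause is *non-copying* if the arguments of its body are distinct variables, each occurring once in the head, and the head contains a function symbol whenever the body is nonempty. A program is *deterministic* if any two heads have different predicate symbols, or different function symbols at some position.

Fix finite sets of function and predicate symbols, and a bound $k$ on the number of clauses and on the number of atoms in a body. Heads may be arbitrarily large, variables outside the body may be repeated freely, and predicates may be hidden from the learner. We show that a deterministic non-copying program with an inclusion-minimal language containing a given sample can be found in polynomial time. The class is therefore inferable from positive data by a consistent and conservative machine with polynomial update time and hypotheses in the class. The number of mind changes is polynomial in the size of the largest example received.

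No lower bound on the alphabet size is needed, and the result includes classes with an undecidable containment problem. The main step shows that a proper containment between two such programs always has a witness of polynomial size.

## 1 Introduction

A learner that receives only positive examples is never told that its hypothesis is too large. The usual remedy, in the framework of identification in the limit [Gol67], is to conjecture a minimal concept containing the examples [Ang79]. Finding one is called the *minl* problem.

Arimura, Shinohara and Otsuki [ASO94] gave a general method for solving minl for unions of at most $k$ concepts. It computes a syntactically minimal set of descriptions, called a $k$-minimal multiple generalization ($k$-mmg). When syntactic subsumption coincides with containment, a $k$-mmg defines a minimal union. For tree patterns this holds if there are more than $k$ function symbols [ASO93].

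A set of tree patterns is a logic program without recursion, and multiple generalizations were also used to infer recursive programs in the setting of Shapiro [Sha81]. Shinohara [Shi94] proved that rich classes of programs with a bounded number of clauses are inferable from positive data, with no polynomial time bound. The efficient algorithms based on multiple generalizations handle two clauses.

- Arimura, Ishizaka and Shinohara [AIS92] treat a subclass of the two-clause context-free transformations.
- Ishizaka, Arimura and Shinohara [IAS92] treat primitive Prologs, which have two clauses and one unary predicate. Their conservative algorithm is given the base clause as a hint.

The results of Miyano et al. [MSS91] and Cohen [Coh95] on recursive programs use negative examples or equivalence queries.

In this paper we obtain polynomial time inference, in the full sense of [ASO94], for deterministic non-copying programs with any fixed number of clauses and body atoms. A typical member of the class is

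$$
\begin{aligned}
&\mathit{app}(\mathit{nil},y,y),\\
&\mathit{app}(\mathit{cons}(u,x),\,y,\,\mathit{cons}(u,z))\leftarrow \mathit{app}(x,y,z).
\end{aligned}
$$

Addition and the mirror relation on binary trees are other members. Mutual recursion is allowed, as are auxiliary predicates of which no example is ever shown. To our knowledge, no polynomial time result of this kind was known for such programs.

| Class | Clauses | Result |
|---|---|---|
| unions of tree patterns [ASO93, ASO94] | $k$, no recursion | P with more than $k$ function symbols |
| a subclass of context-free transformations [AIS92] | 2 | P |
| primitive Prologs [IAS92] | 2 | polynomial update, conservative given the base clause |
| length-bounded programs [Shi94] | $k$ | inferable |
| deterministic non-copying programs with bounded bodies (this paper) | $k$ | P over every finite alphabet |

*Figure 1: Inference of programs from positive data. P means consistent, conservative inference with polynomial update time.*

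An algorithm for this class cannot rest on a decidable subsumption relation that coincides with containment, because containment is undecidable (Proposition 2.2). We proceed in two steps.

First we construct polynomially many *tight* programs, such that every program covering the sample has a language containing that of a tight one. This extends the tightest coverings of [ASO94] to recursion. Then we select a tight program with the fewest consequences of size at most $N$. Selecting by such a count is the idea behind the most fitting covers of Ng and Shinohara [NS05].

The difficulty is to prove that a polynomial $N$ guarantees minimality. Comparing nested unambiguous languages through generating series is classical [SS78], and bounds on the first nonzero coefficient of an algebraic series are known [BCN+23]. Repeated variables cause a further problem. If $T(z)$ counts ground terms, a variable with $j$ occurrences contributes a factor $T(z^j)$. Unboundedly many different $j$ can occur, so direct elimination does not give a polynomial bound. We obtain one by two successive Wronskian arguments. Wronskians are a standard tool for such estimates; see [BB85, KS12].

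## 2 Preliminaries

### 2.1 Programs

Throughout, we fix:

- a finite set $\Sigma$ of function symbols, containing at least one constant;
- a finite set $\Pi$ of predicate symbols, of arities between $1$ and $\rho$;
- a subset $\Pi_0\subseteq\Pi$ of *observable* predicates;
- an integer $k\ge1$.

All constants and polynomials may depend on these data. The *size* $|A|$ of a term or atom is the number of its occurrences of function symbols and variables. Positions are sequences of argument numbers, as usual.

A clause $H\leftarrow B_1,\dots,B_r$ is *non-copying* if:

1. all arguments of $B_1,\dots,B_r$ are variables, and they are pairwise distinct;
2. each of these *body variables* occurs exactly once in $H$;
3. $H$ contains a function symbol if $r\ge1$.

The other variables of $H$ are *local*. There is no restriction on their number or on their repetitions.

A *$k$-program* is a set of at most $k$ non-copying clauses, each with at most $k$ body atoms. Two atoms *clash* if their predicates differ, or if they carry different function symbols at some position. A $k$-program is *deterministic* if its heads clash pairwise. We write $\mathcal D^k$ for the set of deterministic $k$-programs, and identify clauses that differ only in the names of variables.

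A *derivation* of a ground atom $A$ consists of a clause with a ground instance $A\leftarrow A_1,\dots,A_r$, together with derivations of $A_1,\dots,A_r$. The set of derivable atoms is the least Herbrand model $M(P)$. The *language* $L(P)$ consists of its atoms with predicate in $\Pi_0$. A program *covers* a set $S$ if $S\subseteq L(P)$. It is *unambiguous* if no ground atom has two derivations.

**Lemma 2.1** *In a $k$-program, a derivation of $A$ has at most $|A|$ nodes. Each of its atoms has size at most $|A|$ and has subterms of $A$ as arguments. Membership is decidable in polynomial time. Deterministic programs are unambiguous.*

*Proof.* An atom $A$ and a clause determine at most one instance $A\leftarrow A_1,\dots,A_r$. The arguments of the $A_i$ are subterms of $A$, and $\sum_i|A_i|<|A|$. Induction gives the first two statements. Membership is decided by dynamic programming over the $O(|A|^\rho)$ atoms formed from subterms of $A$. Finally, clashing heads have no common instance. □

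We use two standard facts [Plo70, Rey70]. A nonempty finite set of atoms with the same predicate has a least generalization, computable in polynomial time. Also, the size of an atom minus its number of distinct variables decreases under proper generalization. Thus an atom of size $\ell$ can be properly generalized at most $\ell$ times in succession.

### 2.2 Inductive inference from positive data

A *positive presentation* of a nonempty language is an infinite sequence listing exactly its elements. An inference machine outputs a hypothesis after each example. It *infers* the language if, on every positive presentation, its hypotheses are eventually one fixed description of that language.

The machine is *consistent* if each hypothesis covers all examples received. It is *conservative* if it changes its hypothesis only when the new example is not covered. Following [ASO94], a class is *polynomial time inferable from positive data* if a consistent and conservative machine infers its members, uses descriptions from the class, and computes each hypothesis in time polynomial in the total size of the examples received.

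### 2.3 Containment

The following proposition is not used later. It explains why our algorithm does not test containment.

**Proposition 2.2** *For suitable $\Sigma,\Pi,\Pi_0$ and $k$, there is a fixed $Q\in\mathcal D^k$ such that $L(P)\subseteq L(Q)$ is undecidable, even for programs $P$ consisting of one unit clause.*

*Proof.* Consider a finite state machine with a queue. In state $s$ it removes the first letter $b$. If $\delta(s,b)=(s',v)$, it appends the nonempty word $v$ and enters $s'$. If $\delta(s,b)$ is undefined, it halts. Such machines simulate Turing machines; they are the clockwise machines of [NW09]. Hence there is a fixed one for which halting from the initial state $s_0$ on a given nonempty queue $u$ is undecidable.

Write words as terms over unary symbols and a constant $\varepsilon$. Take a binary predicate $p_s$ for each state, with only $p_{s_0}$ observable. For each transition $\delta(s,b)=(s',v)$, put into $Q$ the clauses

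$$
p_s(bx,vy)\leftarrow p_{s'}(x,y),\qquad p_s(bx,v'\varepsilon),\qquad p_s(bx,v'cy).
$$

Here $v'$ ranges over the proper prefixes of $v$, and $c$ over the letters for which $v'c$ is not a prefix of $v$. The heads clash pairwise.

Let $P$ be the unit clause $p_{s_0}(ux,x)$. Starting from one of its ground instances, every atom called by $Q$ has the form $p_s(u'w,w)$, where $(s,u')$ is the current configuration of the machine. If this configuration is halting, no clause applies. Otherwise, either a unit clause applies, or $w$ begins with the appended word and the simulation advances. Thus some instance is underivable exactly when the machine halts. □

## 3 Tight Programs

A sample can admit exponentially many heads. We show that it suffices to guess how clauses are selected and where recursive calls are made. Least generalization then supplies the heads.

A *sketch* consists of:

- a predicate $q$;
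- a *guard*, which is a set of at most $k-1$ pairs of a position and a function symbol;
- a list of at most $k$ expressions $q_i(\pi_{i1},\pi_{i2},\dots)$, where the $\pi_{ij}$ are distinct positions, none a prefix of another.

The $\pi_{ij}$ are the *body positions*. A sketch *fits* a ground atom $A$ if $A$ has predicate $q$, carries the symbols prescribed by the guard, and has all the body positions. Its *calls* at $A$ are obtained by replacing each $\pi_{ij}$ with the subterm of $A$ at that position. An atom of size at most $\ell$ is fitted by $O(\ell^{k-1+k\rho})$ sketches.

A *frame* is a sequence of at most $k$ sketches. Its *run* on examples $A_1,\dots,A_t$ processes the examples in order. To process an atom not met before, it assigns the atom to the first sketch that fits, and then processes the calls from left to right. If no sketch fits, the run stops and the frame is *stuck* at that atom. A frame that is not stuck is *live*. A run takes polynomial time, since each atom met is formed from disjoint subterms of an example.

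The *search tree* of $A_1,\dots,A_t$ has the empty frame as its root. If a frame $F$ with fewer than $k$ sketches is stuck at $A$, its children are obtained by appending to $F$ any sketch that fits $A$. Other frames have no children.

The run of a child agrees with that of its parent until the parent is stuck. Therefore every sketch of a frame in the tree is assigned at least one atom.

Let $F$ be a live frame in the tree. For each of its sketches, form a clause as follows.

1. In every atom assigned to the sketch, replace the subterm at each $\pi_{ij}$ by a new constant $\Box_{ij}$.
2. Take the least generalization $G$ of these marked atoms.
3. If $G$ contains every $\Box_{ij}$, replace each by a new variable $x_{ij}$. Use the result as the head, and the atoms $q_i(x_{i1},x_{i2},\dots)$ as the body.

If all the clauses are defined and form a member of $\mathcal D^k$ covering the examples, we call this member a *tight program* for $A_1,\dots,A_t$.

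**An Example.** Write $n$ for $s^n(0)$, and take the examples $\mathit{plus}(1,0,1)$ and $\mathit{plus}(2,1,3)$. Consider the sketch that requires $s$ at position $1$ and calls $\mathit{plus}$ on positions $1.1$, $2$ and $3.1$. Alone, it is stuck at $\mathit{plus}(0,0,0)$. Append the sketch that requires $0$ at position $1$ and makes no call. This sketch receives $\mathit{plus}(0,0,0)$ and $\mathit{plus}(0,1,1)$, and the tight program is

$$
\mathit{plus}(s(x),y,s(z))\leftarrow\mathit{plus}(x,y,z),\qquad \mathit{plus}(0,y,y).
$$

**Lemma 3.1** *If $R\in\mathcal D^k$ covers $A_1,\dots,A_t$, then some tight program $P$ for these examples satisfies $L(P)\subseteq L(R)$.*

*Proof.* Associate a sketch $s(c)$ with each clause $c$ of $R$. Its predicate and body positions are read from $c$. For every other head with the same predicate, choose a position where the two heads clash, and put that position with the symbol of $c$ into the guard. Then $s(c)$ fits every ground instance of the head of $c$, and no ground instance of another head of $R$.

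Consider a frame made of such sketches. Every atom in its run belongs to $M(R)$. Indeed, the examples do. An atom of $M(R)$ is an instance of the head of a unique clause $c$, so only $s(c)$ can fit it. The calls are then the premises of its derivation.

If this frame is stuck, the relevant sketch $s(c)$ is missing, and appending it gives a child. Starting at the root, we therefore reach a live frame made of the sketches of distinct clauses of $R$.

Take one of its sketches $s(c)$. Let $H^\Box$ be the head of $c$ with its body variables replaced by the constants $\Box_{ij}$. Each body variable occurs once, so $H^\Box$ generalizes all the marked atoms. Hence their least generalization is $H^\Box\theta$ for a substitution $\theta$ on the local variables. The values of $\theta$ contain no $\Box_{ij}$, since these constants occur only at the body positions.

The constructed clause is thus an instance of $c$ with the same body, and it is non-copying. Instantiation preserves clashes. The constructed program $P$ therefore belongs to $\mathcal D^k$, and $L(P)\subseteq L(R)$.

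Finally, each atom of the run is an instance of its constructed head, and the corresponding body atoms are its calls. These are smaller atoms of the run. By induction on size, $P$ derives every atom of the run, including the examples. □

**Lemma 3.2**

1. *The tight programs for $A_1,\dots,A_t$ can be listed in polynomial time. Their heads have size at most $\ell=\max_i|A_i|$.*
2. *Altogether, $O(\ell^{k^2(\rho+1)})$ programs are tight for some prefix of $A_1,\dots,A_t$. This bound does not depend on $t$.*
3. *Only finitely many programs are tight for some prefix of a given infinite sequence.*

*Proof.* The search tree has depth at most $k$ and $O(\ell^{k(k-1+k\rho)})$ nodes. Runs, least generalizations and membership tests take polynomial time. Each head has an instance of size at most $\ell$. This proves (1).

Once a frame is stuck, further examples do not change the atom at which it is stuck. The tree of a prefix is therefore a subtree of the tree of any longer prefix.

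While a frame remains live, the sets assigned to its sketches only grow, so their least generalizations only become more general. Each of them generalizes the first marked atom assigned to its sketch. If these first atoms have size at most $\ell$, the frame yields at most $k\ell+1$ different programs. Multiplying by the number of nodes gives (2).

For an infinite sequence, the union of the search trees is finitely branching and has depth at most $k$. It is finite, and each of its frames yields finitely many programs. This proves (3). □

## 4 Detecting Proper Containment by Counting

### 4.1 Generating series

For a nonzero power series $f$, let $\operatorname{ord}f$ be the least exponent with a nonzero coefficient. Let $T(z)=\sum_t z^{|t|}$, where $t$ ranges over the ground terms. Then

$$
T=z\sum_{f\in\Sigma}T^{\operatorname{arity}(f)}.
$$

So $T$ is algebraic, and $\operatorname{ord}T=1$.

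For a $k$-program $P$, let $F_{P,q}(z)$ be the sum of $z^{|A|}$ over all derivations whose conclusion $A$ has predicate $q$. Put $F_P=\sum_{q\in\Pi_0}F_{P,q}$. The *weight* $w_N(P)$ is the sum of the coefficients of $F_P$ up to $z^N$. For unambiguous $P$, it is the number of atoms of size at most $N$ in $L(P)$.

If the head of a clause $c$ has $e$ occurrences of function symbols, put

$$
\gamma_c=z^e\prod_{x\text{ local}}T\bigl(z^{\operatorname{occ}(x)}\bigr),
$$

where $\operatorname{occ}(x)$ is the number of occurrences of $x$ in the head. For a head of size at most $n$, we have $1\le\operatorname{ord}\gamma_c\le n$.

**Lemma 4.1** *For every $q\in\Pi$,*

$$
F_{P,q}=\sum_c\gamma_c\prod_iF_{P,q_{c,i}},\tag{1}
$$

*where $c$ ranges over the clauses for $q$, and $q_{c,i}$ is the predicate of the $i$-th body atom of $c$. The weight $w_N(P)$ is computable in time polynomial in $N$ and the size of $P$.*

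*Proof.* A derivation is specified by a clause, values for its local variables, and one derivation for each body predicate. These choices are independent because the body variables are distinct. Each body variable occurs once in the head. Hence the conclusion has size

$$
e+\sum_{x\text{ local}}\operatorname{occ}(x)\,|x\theta|+\sum_i|B_i\theta|,
$$

which gives (1).

The equation for $T$ and the system (1) are solved modulo $z^{N+1}$ by $N$ iterations starting from zero. There are $2^{O(N)}$ atoms of size at most $N$, each with $2^{O(N)}$ derivations by Lemma 2.1. All integers involved therefore have polynomially many bits. □

### 4.2 Two bounds on the order of a series

The first bound concerns a sum of many algebraic series. It is polynomial in the number of summands, although the algebraic degree of the sum may be exponential.

**Lemma 4.2** *Let $f_1,\dots,f_K\in\mathbb C[[z]]$ each be a root of a nonzero polynomial in $\mathbb C[z,Y]$ of total degree at most $h$. Every nonzero $\mathbb C$-linear combination $f$ of these series satisfies $\operatorname{ord}f\le5K^3h^4$.*

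*Proof.* We may take the polynomials $E_1,\dots,E_K$ to be irreducible. Let $a(z)$ be the product of their leading coefficients in $Y$, so that $\deg a\le Kh$. Let $Z$ be the set of zeros of the resultants $\operatorname{Res}_Y(E_i,\partial E_i/\partial Y)$. Then $\sharp Z\le2Kh^2$. At a point $z_0\in\mathbb C\setminus Z$, all roots of all the $E_i$ are power series in $z-z_0$.

Let $\mathbb L$ be the splitting field of $\prod_iE_i$ over $\mathbb C(z)$, inside the field of Puiseux series at $0$. Let $V\subseteq\mathbb L$ be the $\mathbb C$-span of the elements $ay$, where $y$ ranges over all the roots. Its dimension $m$ is at most $Kh$. Choose a basis of $V$ beginning with $af$, and let $W$ be its Wronskian with respect to $d/dz$. Linear independence gives $W\ne0$.

For every other point $z_0\in\mathbb C\cup\{\infty\}$, fix an embedding of $\mathbb L$ over $\mathbb C(z)$ into the Puiseux series at $z_0$. Write $\operatorname{ord}_{z_0}$ for the resulting order.

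An automorphism of $\mathbb L$ over $\mathbb C(z)$ commutes with differentiation and acts linearly on $V$. It therefore multiplies $W$ by a nonzero constant. Taking the norm shows that a positive power of $W$ is a rational function. Consequently

$$
\sum_{z_0\in\mathbb C\cup\{\infty\}}\operatorname{ord}_{z_0}W=0.\tag{2}
$$

The elements of $V$ are integral over $\mathbb C[z]$, so they have nonnegative order at every finite point. Differentiation lowers this order by at most one, and it preserves power series. Hence $\operatorname{ord}_{z_0}W\ge-m^2$ for $z_0\in Z$, and $\operatorname{ord}_{z_0}W\ge0$ at the other finite points.

At infinity, a root of $E_i$ has order at least $-h$, since otherwise the leading term of $E_i$ could not cancel. Elements of $V$ thus have order at least $-(K+1)h$ there, and differentiation does not lower it. So $\operatorname{ord}_\infty W\ge-m(K+1)h$. Equation (2) now gives

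$$
\operatorname{ord}_0W\le2Kh^2m^2+m(K+1)h.
$$

Since $af$ belongs to the basis, expanding the determinant gives $\operatorname{ord}_0W\ge\operatorname{ord}f-m^2$. The claim follows from $m\le Kh$. □

Lemma 4.2 does not apply directly to the $\gamma_c$, which are long products. The next proof turns these products into sums by logarithmic differentiation.

**Lemma 4.3** *Let $D\in\mathbb C[[\Gamma_1,\dots,\Gamma_s]]$ be algebraic over $\mathbb C(\Gamma_1,\dots,\Gamma_s)$. There is a polynomial $N_D$ with the following property. Let*

$$
\gamma_i=z^{e_i}\prod_{j=1}^nT(z^j)^{e_{ij}}\qquad(1\le i\le s),
$$

*where the exponents are nonnegative integers and $1\le\operatorname{ord}\gamma_i\le n$. Then $D(\gamma)=0$ or $\operatorname{ord}D(\gamma)\le N_D(n)$.*

*Proof.* Fix a nonzero polynomial $\Psi(\Gamma,Y)$ with $\Psi(\Gamma,D)=0$, and let $d$ be its total degree. Suppose that $u=D(\gamma)\ne0$.

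**Claim 1.** There is a polynomial $R$ of degree at most $d$ with $R(\gamma)\ne0$ and $\operatorname{ord}u\le\operatorname{ord}R(\gamma)$.

*(Proof of Claim 1)* The polynomial $\Psi(\gamma,Y)$ might vanish identically, so we perturb $\gamma$. With new variables $X=(X_1,\dots,X_s)$, write

$$
\Psi(\gamma+X,Y)=\sum_\alpha\Psi_\alpha(\gamma,Y)X^\alpha.
$$

Each $\Psi_\alpha$ is a complex polynomial of degree at most $d$. Translation by $\gamma$ is invertible, so some $\Psi_\alpha(\gamma,Y)$ is a nonzero element of $\mathbb C[[z]][Y]$. Choose such an $\alpha$ of least total degree.

In $\mathbb C[[z,X]]$ we have $\Psi(\gamma+X,D(\gamma+X))=0$. By the choice of $\alpha$, the coefficient of $X^\alpha$ on the left is $\Psi_\alpha(\gamma,u)$, which must vanish. Write

$$
\Psi_\alpha(\gamma,Y)=\sum_{i\ge i_0}R_i(\gamma)Y^i,\qquad R_{i_0}(\gamma)\ne0.
$$

Substituting $u$ and dividing by $u^{i_0}$ shows that $u$ divides $R_{i_0}(\gamma)$ in $\mathbb C[[z]]$. Take $R=R_{i_0}$.

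**Claim 2.** $\operatorname{ord}R(\gamma)$ is bounded by a polynomial in $n$ depending only on $d$, $s$ and $T$.

*(Proof of Claim 2)* Write $R(\gamma)=\sum_{i=1}^mc_ig_i$ with $c_1\ne0$, where the $g_i$ are linearly independent monomials in $\gamma$ of degree at most $d$. Here $m\le(d+1)^s$.

Let $\vartheta=z\,d/dz$, and put

$$
W=\det(\vartheta^rg_i)_{0\le r<m,\ 1\le i\le m}.
$$

This Wronskian is nonzero. Replacing $g_1$ by $R(\gamma)$ multiplies it by $c_1$. All entries are power series and $\vartheta$ does not lower orders, so

$$
\operatorname{ord}R(\gamma)\le\operatorname{ord}W.\tag{3}
$$

Put $\psi_0=\vartheta T/T$ and $\psi_{b+1}=\vartheta\psi_b$. These are algebraic power series independent of $n$. Each $g_i$ has the form $g=z^e\prod_{j\le n}T(z^j)^{e'_j}$, and

$$
\frac{\vartheta g}{g}=e+\sum_{j\le n}je'_j\,\psi_0(z^j),\qquad
\vartheta\bigl(\psi_b(z^j)\bigr)=j\,\psi_{b+1}(z^j).
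$$

By induction, $\vartheta^rg/g$ is a polynomial of degree at most $r$ in the series $\psi_b(z^j)$ with $b<r$ and $j\le n$. Therefore

$$
W=g_1\cdots g_m\,\Delta,
$$

where $\Delta\ne0$ is a linear combination of at most $(mn+1)^{m^2}$ products. Each product has at most $m^2$ factors $\psi_b(z^j)$ with $b<m$.

Each factor is a root of a nonzero polynomial of bounded degree in $Y$ and degree $O(n)$ in $z$. Taking resultants shows that the same holds for a product of boundedly many factors. Lemma 4.2, with $K=(mn+1)^{m^2}$ and $h=O(n)$, bounds $\operatorname{ord}\Delta$ by a polynomial in $n$. Also $\operatorname{ord}(g_1\cdots g_m)\le mdn$. Together with (3), this proves Claim 2 and the lemma. □

### 4.3 Separation

**Theorem 4.4** *There is a polynomial $N$ with the following property. Let $P$ and $Q$ be $k$-programs with heads of size at most $n$. If $Q$ is unambiguous and $L(Q)\subsetneq L(P)$, then*

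$$
w_{N(n)}(Q)<w_{N(n)}(P).
$$

*In particular, if both programs are deterministic, $L(P)\setminus L(Q)$ contains an atom of size at most $N(n)$.*

*Proof.* In the systems (1) for $P$ and $Q$, replace each $\gamma_c$ by its own indeterminate $\Gamma_c$. Each system takes the form

$$
Y_q=\sum_c\Gamma_c\prod_iY_{q_{c,i}}.
$$

Every summand is divisible by an indeterminate $\Gamma_c$, so iteration gives a unique solution in $\mathbb C[[\Gamma]]$.

The Jacobian of the equations with respect to $Y$ is the identity modulo $\Gamma$, and is thus invertible. Hence every derivation of the field $\mathbb C(\Gamma,Y)$ that vanishes on $\mathbb C(\Gamma)$ is zero. In characteristic zero, this means that the solution is algebraic.

Let $D=\sum_{q\in\Pi_0}(Y^P_q-Y^Q_q)$, where $Y^P$ and $Y^Q$ are the two solutions. Since (1) also has a unique solution, $D(\gamma)=F_P-F_Q$.

The series $D$ depends only on the predicates in the heads and bodies of the clauses. For fixed $k$ and $\Pi$ there are finitely many possibilities. Let $N$ be a polynomial with nonnegative integer coefficients that dominates all the corresponding $N_D$.

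As $Q$ is unambiguous and $L(Q)\subsetneq L(P)$, the series $F_P-F_Q$ is nonzero and has nonnegative coefficients. By Lemma 4.3, it has a positive coefficient of index at most $N(n)$. □

## 5 Polynomial Time Minimal Program Algorithm

The polynomial $N$ of Theorem 4.4 is built into the following algorithm.

**Algorithm** MINL$(A_1,\dots,A_t)$

1. Let $\ell:=\max_i|A_i|$.
2. List the tight programs for $A_1,\dots,A_t$.
3. If there is none, report that no covering program exists.
4. Otherwise output a tight program $P$ with the least weight $w_{N(\ell)}(P)$.

**Theorem 5.1** *For fixed $\Sigma,\Pi,\Pi_0$ and $k$, MINL runs in polynomial time. If some member of $\mathcal D^k$ covers the examples, MINL outputs one whose language is inclusion-minimal among all such members.*

*Proof.* The time bound follows from Lemmas 3.2 and 4.1. If a covering program exists, Lemma 3.1 supplies a tight one.

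Let $P$ be the output. Suppose that $R\in\mathcal D^k$ covers the examples and $L(R)\subsetneq L(P)$. By Lemma 3.1 there is a tight program $Q$ with $L(Q)\subseteq L(R)\subsetneq L(P)$. Both $P$ and $Q$ have heads of size at most $\ell$. Theorem 4.4 gives $w_{N(\ell)}(Q)<w_{N(\ell)}(P)$, contrary to the choice of $P$. □

Our inference machine is the usual one [Ang79, ASO94]. It starts with the empty program and keeps its hypothesis while the new examples are covered. Otherwise it calls MINL on all the examples, in order of arrival.

**Theorem 5.2** *For fixed $\Sigma,\Pi,\Pi_0$ and $k$, the class $\{L(P)\mid P\in\mathcal D^k\}$ is polynomial time inferable from positive data. On any initial segment whose examples have size at most $\ell$, the machine changes its hypothesis $O(\ell^{k^2(\rho+1)})$ times.*

*Proof.* The machine is consistent and conservative by construction. Its update time is polynomial by Lemma 2.1 and Theorem 5.1.

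Every new hypothesis is tight for a prefix of the presentation, and a refuted hypothesis is never used again. Lemma 3.2(2) gives the bound on mind changes. By Lemma 3.2(3), there is a last hypothesis $P$.

Since $P$ is never refuted, $L(P)$ contains the target. When it was chosen, $L(P)$ was minimal among the languages of the class containing a subset of the target. Hence it equals the target. □

The bound on mind changes addresses Pitt's objection [Pit89] that update time alone does not limit how often a learner errs.

## 6 Application to Programs with Overlapping Heads

Theorem 4.4 needs only unambiguity. Some natural programs are unambiguous although their heads have common instances. An example is

$$
\mathit{suffix}(x,x),\qquad
\mathit{suffix}(x,\mathit{cons}(u,y))\leftarrow\mathit{suffix}(x,y).
$$

Let $\mathcal B^{k,m}$ be the set of $k$-programs with at most $m$ occurrences of variables in each head. The ground parts of the heads remain arbitrary.

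**Theorem 6.1** *For fixed $\Sigma,\Pi,\Pi_0,k$ and $m$, a consistent and conservative machine with polynomial update time infers the languages of all unambiguous members of $\mathcal B^{k,m}$. Its hypotheses belong to $\mathcal B^{k,m}$, but may be ambiguous. Its number of mind changes is polynomial in the size of the largest example received.*

*Proof.* Call a clause *available for $A$* if its head has at most $m$ occurrences of variables and has a ground instance of size at most $|A|$ whose arguments are subterms of $A$. Such a clause is specified by that instance, at most $m$ positions, the equalities among its variables, and its body. There are thus polynomially many available clauses.

Form a tree whose root is the empty program. If a node $P$ fails to cover the examples, let $A$ be the first one it misses. The children of $P$ are the members of $\mathcal B^{k,m}$ obtained by adding one or more clauses available for $A$. Nodes that cover all examples are *candidates*.

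The tree has depth at most $k$ and polynomial size. It only grows when examples are appended, and its union along an infinite presentation is finite.

Every covering program $R\in\mathcal B^{k,m}$ contains a candidate as a subset. To see this, start at the root. Whenever the current node misses an example, add the clauses of an $R$-derivation of the first such example. They are available by Lemma 2.1.

When its hypothesis is refuted, the machine selects a candidate $P$ of least weight $w_{N(\ell)}$, where $\ell$ is the largest example size. Let $R$ be an unambiguous target, and let $Q\subseteq R$ be a candidate. Then $Q$ is unambiguous. If $L(R)\subsetneq L(P)$, Theorem 4.4 would give $Q$ a smaller weight than $P$. So no hypothesis properly contains the target.

Each node is selected at most once, which bounds the number of mind changes. The last hypothesis contains the target, and therefore equals it. □

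## 7 Discussions

For deterministic non-copying programs with bounded numbers of clauses and body atoms, recursion and hidden predicates do not prevent polynomial time inference from positive data. The method of [ASO94] passes from syntactic to semantic minimality through completeness and compactness. Here that passage is made by Theorem 4.4, which holds over every finite alphabet.

Theorem 4.4 is compatible with Proposition 2.2. An atom refuting a containment can be larger than any computable bound. If the containment holds and is proper, a small atom witnesses the difference. Only the latter situation matters for minl.

The exponent of our running time depends on $k$ and the signatures, and we have not tried to minimize it. Theorem 5.2 also does not subsume all the results of Figure 1. Unions of tree patterns may have overlapping heads with unboundedly many variables. Primitive Prologs may have long bodies, copied body variables, or non-unifiable heads that do not clash.

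Two extensions remain open. If a body variable may be copied, the system (1) involves its unknown series at powers of $z$, and our algebraic argument no longer applies. If bodies are unbounded, there can be exponentially many frames, and a different search is needed.

## References

[AIS92] H. Arimura, H. Ishizaka, and T. Shinohara. Polynomial time inference of a subclass of context-free transformations. In *Proc. COLT'92*, 1992.

[Ang79] D. Angluin. Finding patterns common to a set of strings. In *Proc. 11th STOC*, pp. 130–141, 1979.

[ASO93] H. Arimura, T. Shinohara, and S. Otsuki. A polynomial time algorithm for finding finite unions of tree pattern languages. In *Nonmonotonic and Inductive Logic*, LNAI 659, pp. 118–131, 1993.

[ASO94] H. Arimura, T. Shinohara, and S. Otsuki. Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data. In *Proc. STACS'94*, LNCS 775, pp. 649–660, 1994.

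[BB85] D. Bertrand and F. Beukers. Équations différentielles linéaires et majorations de multiplicités. *Ann. Sci. École Norm. Sup.*, Vol. 18, 1985.

[BCN+23] N. Balaji, L. Clemente, K. Nosan, M. Shirmohammadi, and J. Worrell. Multiplicity problems on algebraic series and context-free grammars. In *Proc. LICS*, 2023.

[Coh95] W. W. Cohen. Pac-learning recursive logic programs: Efficient algorithms. *Journal of Artificial Intelligence Research*, Vol. 2, pp. 501–539, 1995.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, Vol. 10, pp. 447–474, 1967.

[IAS92] H. Ishizaka, H. Arimura, and T. Shinohara. Efficient inductive inference of primitive Prologs from positive data. In *Proc. ALT'92*, 1992.

[KS12] N. Kayal and C. Saha. On the sum of square roots of polynomials and related problems. *ACM Transactions on Computation Theory*, Vol. 4, 2012.

[MSS91] S. Miyano, A. Shinohara, and T. Shinohara. Which classes of elementary formal systems are polynomial-time learnable? In *Proc. ALT'91*, pp. 139–150, 1991.

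[NS05] Y. K. Ng and T. Shinohara. Inferring unions of the pattern languages by the most fitting covers. In *Proc. ALT*, 2005.

[NW09] T. Neary and D. Woods. Four small universal Turing machines. *Fundamenta Informaticae*, Vol. 91, 2009.

[Pit89] L. Pitt. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, LNAI 397, 1989.

[Plo70] G. Plotkin. A note on inductive generalization. *Machine Intelligence*, Vol. 5, pp. 153–163, 1970.

[Rey70] J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence*, Vol. 5, pp. 135–151, 1970.

[Sha81] E. Y. Shapiro. Inductive inference of theories from facts. Technical Report 192, Yale University, 1981.

[Shi94] T. Shinohara. Rich classes inferable from positive data: Length-bounded elementary formal systems. *Information and Computation*, Vol. 108, pp. 175–186, 1994.

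[SS78] A. Salomaa and M. Soittola. *Automata-Theoretic Aspects of Formal Power Series*. Springer, 1978.
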